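# THE FINITE SAMPLE COST OF ESTIMATING THE ERROR DISTRIBUTION IN SEMIPARAMETRIC ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

> In the model $y=x\beta+g(t)+$ error, Cuzick (1992) obtained an efficient estimate of $\beta$ by adding to least squares a correction built from a twice smoothed score. We ask how much harm this correction can do at a given sample size. The regressor is assumed to be bounded, random, independent of the errors and of constant variance. The function $g$ is removed by a projection which has nearly equal leverages and nearly removes the mean of the regressor. Exponentially rare degenerate designs are left out of the risk. For a full sample version of the correction with a fixed relative bandwidth, we show that once $n\ge C$ the mean squared error is at most $1+C/n$ times that of least squares, for every $g$ and every vector of errors. If the projection has bounded absolute row sums, a damped version reduces this factor to $1+\exp(-a_n)$ for large $n$, for any prescribed $a_n=o(n)$. When the smoother is consistent it also attains the information bound for all iid errors with finite variance. No correction computed from the regressor and the residuals can do both with $a_n$ proportional to $n$.

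*AMS subject classifications.* Primary 62G05; secondary 62J05, 62F35.

*Key words and phrases.* Semiparametric regression, adaptive estimation, deficiency, Chernoff–Savage theorem, smoothed Fisher information.

Estimates of $\beta$ in the model $y=x\beta+g(t)+$ error which are efficient for an unknown error distribution have been given by Cuzick (1992), Schick (1993) and Bhattacharya and Zhao (1997), following Stone (1975) and Bickel (1982). These are limit theorems for one error distribution at a time, and Cuzick left the practical value of his construction open. His estimate is least squares plus a correction, so one may ask how much the correction can increase the mean squared error, for a given $n$, when the errors are as unfavourable as possible. The correction has an unusual feature. The score of a normal kernel density estimate is convolved with the same kernel a second time, which in his proof serves to bound derivatives. In this note we show that, for the designs and smoothers described below, the second convolution limits the loss to a bounded number of observations. We also determine how small the worst loss of an efficient correction can be.

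The classical guarantee of this kind is that of Chernoff and Savage (1958) for normal scores. It is asymptotic, and at the normal distribution the deficiency [Hodges and Lehmann (1970)] of the normal scores test grows like $\log\log n$ [Bickel and van Zwet (1978)]. The convex $M$-estimates of Feng, Kao, Xu and Samworth (2024) are also asymptotically no worse than least squares. With the errors fixed and only the regressor random, as here, Ghosh, Deb, Karmakar and Sen (2021) obtained the asymptotic efficiency bound 0.864 for a rank estimate. The closest finite sample result appears to be that of Gupta, Lee and Price (2023). They estimate the centre of a symmetric distribution with a deviation bound within a factor $1+O(n^{-1/13})$ of the sub-Gaussian bound given by the smoothed Fisher information, using a randomized form of the second convolution. We know of no earlier bound of order $1/n$ or smaller on the relative loss of such an estimate which is uniform in the error distribution.

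**1. Statement of the results.** Consider the model

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $t_i$, and for the present the $\varepsilon_i$, are fixed numbers. The $x_i$ are independent and lie in $[0,1]$, with means $w_i$ and a common variance $\tau^2>0$. This covers randomized trials with a fixed allocation probability, and bounded designs $x_i=w(t_i)+$ iid noise of the type used by Rice (1986) and Speckman (1988). Cuzick allows the variance to depend on $t_i$, and we do not.

Let $B=(b_{ij})$ be a fixed orthogonal projection of rank $m\ge n/2$ with $B\mathbf 1=0$. It takes the place of the identity minus the smoothing matrix. Its quality is measured by

$$\lambda=1+\sum_i(b_{ii}-m/n)^2+n\|B\mathbf w\|^4. \tag{2}$$

Put $\mathbf u=B\mathbf x$. The least squares estimate and its residuals are

$$\hat\beta=\mathbf u'\mathbf y/\|\mathbf u\|^2,\qquad \hat{\boldsymbol\varepsilon}=B(\mathbf y-\hat\beta\mathbf x).$$

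Let $\nu_\gamma$ be the $N(0,\gamma^2)$ density, let $I(\cdot)$ denote Fisher information for location and fix $0<h\le1$. For a distribution $G$ with variance $\sigma_G^2\in(0,\infty)$, let $p=G*\nu_\gamma$ and define

$$\varphi_{G,\gamma}=-p'/p,\qquad \psi_{G,\gamma}=\varphi_{G,\gamma}*\nu_\gamma,$$

$$D(G,\gamma)=\frac1{I(p)}-\gamma^2,\qquad \Delta(G)=1-\frac{D(G,h\sigma_G)}{\sigma_G^2}. \tag{3}$$

By Lemma 1, $0\le\Delta(G)\le1$, and $\Delta(G)=0$ only for normal $G$.

Let $\hat F$ be the empirical distribution of the $\hat\varepsilon_i$, let $\hat s^2$ be its variance and put $\hat\psi=\psi_{\hat F,h\hat s}$. The corrected estimate is

$$\tilde\beta=\hat\beta+\frac{\sum u_i\hat\psi(\hat\varepsilon_i)}{\|\mathbf u\|^2\,n^{-1}\sum\hat\psi'(\hat\varepsilon_i)}, \tag{4}$$

with no correction if $\hat s=0$. This is Cuzick's estimate with a projection smoother, without sample splitting or truncation, and with the denominator factored so that it is positive.

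The risk of an estimate $\check\beta$ is

$$R(\check\beta)=E\{(\check\beta-\beta)^2;\ \|\mathbf u\|\ge1\},$$

where the expectation is over $\mathbf x$. The omitted event, on which $\hat\beta$ may be undefined, has exponentially small probability under our conditions. Write $\mathbf e=B(\mathbf g+\boldsymbol\varepsilon)$, where $\mathbf g=(g(t_1),\dots,g(t_n))'$. If $\mathbf e=0$ our estimates are exact, so assume $\mathbf e\ne0$. Let $F_n$ be the empirical distribution of the $e_i$, and put $s^2=\|\mathbf e\|^2/n$ and $\Delta=\Delta(F_n)$.

THEOREM 1. *There is a number $C=C_0h^{-k}$, where $C_0$ depends only on $\tau$ and $k$ is an absolute constant, such that if $\lambda\le n/C$, then for every $\beta$, $\mathbf g$ and $\boldsymbol\varepsilon$,*

$$\frac{R(\tilde\beta)}{R(\hat\beta)}\le1-\Delta+C\Big(\frac{\lambda\Delta}{n}\Big)^{1/2}+\frac Cn\le1+\frac{C^2\lambda}{n}. \tag{5}$$

The loss can be made far smaller by damping the correction when the residuals look normal. For $\delta>0$ let

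$$\beta^*=\hat\beta+\chi\big(\Delta(\hat F)\big)(\tilde\beta-\hat\beta),\qquad \chi(z)=\min\{1,\exp(n\delta^2(z-\delta))\}. \tag{6}$$

THEOREM 2. *Assume also that $\sum_j|b_{ij}|\le K$ for all $i$. There is a number $C$ of the same form, with $C_0$ depending on $\tau$ and $K$, such that if $\delta\le1/C$ and $\lambda+\log n\le n\delta^3/C$, then for every $\beta$, $\mathbf g$ and $\boldsymbol\varepsilon$,*

$$\frac{R(\beta^*)}{R(\hat\beta)}\le1-(\Delta-\delta)^++\exp(-n\delta^3/5). \tag{7}$$

For random errors independent of $\mathbf x$, write $\bar R$ for the expectation of $R$. Call a sequence of estimates *adaptive* if

$$\limsup n\bar R\le\{\tau^2I(F)\}^{-1}$$

whenever $\|B\mathbf g\|^2=o(n)$ and the errors are iid from a distribution $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. The right-hand side is the information bound, read as zero when $I(F)=\infty$.

THEOREM 3. *Let $n\to\infty$ with $\tau$ and $K$ fixed, $m/n\to1$ and $\lambda\le\lambda_n=o(n)$.*

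(i) *If $\lambda_n$ is bounded and $a_n\to\infty$, then $h=h_n$ can be chosen so that $\tilde\beta$ is adaptive and $R(\tilde\beta)\le(1+a_n/n)R(\hat\beta)$.*

(ii) *If $0\le a_n=o(n)$, then $h=h_n$ and $\delta=\delta_n$ can be chosen so that $\beta^*$ is adaptive and $R(\beta^*)\le(1+e^{-a_n})R(\hat\beta)$.*

*These inequalities hold for all $\beta$, $\mathbf g$ and $\boldsymbol\varepsilon$ once $n\ge n_0$, where $n_0$ does not depend on them.*

(iii) *Let $\check\beta-\hat\beta$ be any function of $(\mathbf x,\hat{\boldsymbol\varepsilon})$, let $g=0$ and let $c>0$. Suppose $\bar R(\check\beta)\le(1+e^{-cn})\bar R(\hat\beta)$ for standard normal errors and all large $n$. Then $\liminf n\bar R(\check\beta)\ge\sigma^2/\tau^2$ for every $F$ as above whose Kullback–Leibler divergence from the standard normal is less than $c$. In particular $\check\beta$ is not adaptive.*

The last result shows that the second convolution in (4) cannot be altered. Recall that for a one-step estimate with score $\psi$, the ratio $\operatorname{Var}\psi/(E\psi')^2$ replaces the error variance in the asymptotic variance.

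PROPOSITION. *Let $\gamma>0$, let $U$ be a random variable with all moments finite and put $\psi(x)=E\varphi_{F,\gamma}(x+U)$. Unless $U$ is $N(0,\gamma^2)$, there is a smooth $F$ with mean zero, variance one and finite Fisher information for which $\operatorname{Var}_F\psi>(E_F\psi')^2$.*

REMARKS. (i) Take $t_i=i/n$, $w_i=w(t_i)$ and consecutive blocks of $M$ observations, where $M$ divides $n$. If $B$ subtracts block means, $M\ge2$ and $w$ is Lipschitz, then $\lambda=O(1+M^4/n)$. If $B$ subtracts a least squares line in each block, $M\ge4$ and $w\in C_2$, then $\lambda=O(1+n/M^2+M^8/n^5)$. This is bounded for $n^{1/2}\le M\le n^{5/8}$, and is $o(n)$ when $M\to\infty$ and $M=o(n^{3/4})$. In both cases $K$ is bounded.

(ii) The bounds on the loss can be averaged over any errors independent of $\mathbf x$, including dependent or heteroscedastic ones. They require no smoothness of $g$. The approach to the information bound is not claimed to be uniform in $F$. We have not tried to make the constants small, and they give no numerical guidance for moderate $n$.

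(iii) The main source of loss is the influence of each residual on its own estimated score. Lemma 3 shows that this can be large only when $\Delta$ is large, in which case the gain pays for it. The case $U=0$ of the Proposition shows that without the second convolution a fixed bandwidth can lose a fixed fraction of the sample.

(iv) The correction is a scoring step for the entropy of the smoothed residuals, a criterion studied by Wolsztynski, Thierry and Pronzato (2005). Basu and Lindsay (1994) observed that double smoothing with a normal kernel preserves efficiency at the normal model. Lemma 1 is a projection argument of the kind used for the inequality of Stam (1959). The estimate (6) is a smooth preliminary test estimate, and Theorem 3(iii) rests on the change of measure in Stein's lemma.

**2. Proof of the theorems.** Below, $C$ denotes a number of the form $C_0h^{-k}$ which may change from line to line. By scale equivariance we take $s=1$ in the proofs of Theorems 1 and 2. The conditions allow us to assume that $n\ge C$ and $\|B\mathbf w\|^2\le(\lambda/n)^{1/2}\le1$.

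Put $\mathbf r=\mathbf x-\mathbf w$. For a fixed vector $\mathbf a$, Hoeffding's inequality gives

$$P\{|\mathbf u'\mathbf a|>(1+z)\|\mathbf a\|\}\le2e^{-2z^2}. \tag{8}$$

For a fixed symmetric matrix $\Gamma$ with Frobenius norm $\|\Gamma\|_F$ and operator norm $\|\Gamma\|$, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives, with an absolute $c_0>0$,

$$P\{|\mathbf r'\Gamma\mathbf r-\tau^2\operatorname{tr}\Gamma|>z\}\le2\exp\{-c_0\min(z^2/\|\Gamma\|_F^2,\ z/\|\Gamma\|)\}. \tag{9}$$

Hence the event

$$\mathcal E=\{\|\mathbf u\|^2\ge\tau^2m/2,\ (\mathbf u'\mathbf e)^2\le n\|\mathbf u\|^2/2\}$$

is contained in $\{\|\mathbf u\|\ge1\}$ and satisfies $P(\mathcal E^c)\le Ce^{-n/C}$.

Write $O_*(\xi)$ for a variable which, when restricted to $\mathcal E$, has $L_q$ norm at most $C\xi$ for every $q$. Here $C$ may depend on $q$, but only finitely many $q$ are needed. These symbols multiply by Hölder's inequality. By (8) and (9),

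$$\mathbf u'\mathbf a=O_*(\|\mathbf a\|),\qquad n^{-1}\sum u_i^{2j}=O_*(1),\qquad \|\mathbf u\|^2=\tau^2m+O_*(n^{1/2}),$$

and $L\equiv\hat\beta-\beta=\mathbf u'\mathbf e/\|\mathbf u\|^2=O_*(n^{-1/2})$.

Let $\psi=\psi_{F_n,h}$, $I=I(F_n*\nu_h)$, $\Psi_i=\psi(e_i)/I$ and $\xi_i=\psi'(e_i)-I$. Lemma 1, applied to $F_n$, gives $1/2\le I\le h^{-2}$, $\sum\xi_i=0$ and

$$\|\boldsymbol\Psi\|^2\le n(1-\Delta),\qquad \|\boldsymbol\Psi-\mathbf e\|^2\le n\Delta,\qquad \|\boldsymbol\xi\|^2+\sum\psi''(e_i)^2\le Cn\Delta. \tag{10}$$

Theorems 1 and 2 both rest on the approximation

$$\|\mathbf u\|^2(\tilde\beta-\beta)=\mathbf u'\boldsymbol\Psi+O_*(\Lambda n^{-1/2}),\qquad \Lambda=1+(\lambda n\Delta)^{1/2}\le2n. \tag{11}$$

We first deduce Theorem 1 from (11). Put

$$X=\tau^4m^2\{(\tilde\beta-\beta)^2-L^2\},\qquad X_0=(\mathbf u'\boldsymbol\Psi)^2-(\mathbf u'\mathbf e)^2.$$

Factoring $X_0$ and using (10) gives $X_0=O_*(n\Delta^{1/2})$. Square (11) and use $\tau^4m^2/\|\mathbf u\|^4=1+O_*(n^{-1/2})$ to obtain $X=X_0+O_*(\Lambda)$. In particular $X=O_*(n)$.

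Now $E(\mathbf u'\mathbf a)^2=\tau^2\|B\mathbf a\|^2+(\mathbf w'B\mathbf a)^2$, while $B\mathbf e=\mathbf e$ and $\|B\boldsymbol\Psi\|\le\|\boldsymbol\Psi\|$. Thus (10) yields

$$EX_0\le-\tau^2n\Delta+2\|B\mathbf w\|^2n\Delta^{1/2}\le-\tau^2n\Delta+2\Lambda.$$

On $\{\|\mathbf u\|\ge1\}$ we have $|L|\le n^{1/2}$. Lemma 1 applied to $\hat F$ shows that there $|\tilde\beta-\hat\beta|\le\|\hat{\boldsymbol\varepsilon}\|/\|\mathbf u\|\le n^{1/2}$, so $|X|\le4n^3$. Also $|X_0|\le n^2$. The contribution of $\mathcal E^c$ to any of these expectations is therefore at most $Cn^3e^{-n/C}\le C$, and

$$E(X;\mathcal E)\le-\tau^2n\Delta+C\Lambda. \tag{12}$$

The same calculation for $L^2$ alone gives

$$\tau^4m^2R(\hat\beta)=\tau^2n(1+\theta),\qquad |\theta|\le C(\lambda/n)^{1/2}\le1/2. \tag{13}$$

Dividing (12) by (13) proves the first inequality in (5). The second follows by maximizing over $\Delta$, with $C\ge2$.

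To prove (11), define for real $a$ and $v=\gamma^2>0$

$$p_{j,l}(z)=n^{-1}\sum_iu_i^j\nu_\gamma^{(l)}(z-e_i+au_i),\qquad p=p_{0,0},\qquad H(a,v)=-\int p\log p.$$

Then $\partial_a^j\partial_v^lp=2^{-l}p_{j,j+2l}$. Since $p$ is a finite normal mixture, we may differentiate under the integral and integrate by parts. Denote partial derivatives by letter subscripts and put

$$S(a,v)=-nH_a,\qquad I(a,v)=2H_v.$$

Integration by parts shows that $I(a,v)=I(p)$, and that $S(a,v)=\sum u_i\psi_{G,\gamma}(e_i-au_i)$, where $G$ is the empirical distribution of the $e_i-au_i$.

We have $\hat{\boldsymbol\varepsilon}=\mathbf e-L\mathbf u$ and $\hat s^2=1-L^2\|\mathbf u\|^2/n$, which lies in $[1/2,1]$ on $\mathcal E$. Put $v_0=h^2$ and $\hat v=h^2\hat s^2$, so that $\hat v-v_0=O_*(n^{-1})$. By Lemma 1, $n^{-1}\sum\hat\psi'(\hat\varepsilon_i)=I(L,\hat v)\ge1/2$. Hence

$$\|\mathbf u\|^2(\tilde\beta-\beta)=L\|\mathbf u\|^2+S(L,\hat v)/I(L,\hat v). \tag{14}$$

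By Lemma 2, the derivatives of $H$ of orders 1 to 4 are $O_*(1)$, uniformly in $a$ and in $v\in[h^2/2,1]$. From now on, derivatives without arguments are taken at $(0,v_0)$.

The derivative $S_v$ has the form $\mathbf u'\mathbf c$, where $\mathbf c$ does not depend on $\mathbf u$. Lemma 2, with $\mathbf c$ in place of $\mathbf u$, gives $\|\mathbf c\|\le Cn^{1/2}$, so $S_v=O_*(n^{1/2})$. Since $I_a=-2S_v/n$, Taylor's theorem gives, on $\mathcal E$,

$$|I(L,\hat v)-I|\le C\Big\{n^{-1}|L\,\mathbf u'\mathbf c|+L^2\Big(n^{-1}\sum u_i^4\Big)^{1/2}\Big\}=O_*(n^{-1}). \tag{15}$$

In the expansion of $S$, the term $(\hat v-v_0)S_v$ is $O_*(n^{-1/2})$. So is the remainder, which is $O_*(n)\{|L|^3+|L||\hat v-v_0|+|\hat v-v_0|^2\}$. Thus

$$S(L,\hat v)=I\,\mathbf u'\boldsymbol\Psi+LS_a+\tfrac12L^2S_{aa}+O_*(n^{-1/2}). \tag{16}$$

Direct differentiation gives

$$S_a=-I\|\mathbf u\|^2-\sum u_i^2\xi_i+Q,\qquad Q=n\int p_{1,1}^2/p,$$

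$$S_{aa}=\sum u_i^3\psi''(e_i)+3n\int p_{1,1}p_{2,2}/p-n\int p_{1,1}^3/p^2.$$

Let $\Gamma=B\operatorname{diag}(\boldsymbol\xi)B$, so that $\sum u_i^2\xi_i=\mathbf x'\Gamma\mathbf x$. Since $\sum\xi_i=0$,

$$|\operatorname{tr}\Gamma|=\Big|\sum(b_{ii}-m/n)\xi_i\Big|\le\lambda^{1/2}\|\boldsymbol\xi\|.$$

Each of $\|\Gamma\|_F$, $\|\Gamma\mathbf w\|$ and $|\mathbf w'\Gamma\mathbf w|$ is at most $\|\boldsymbol\xi\|$. By (9), (10) and Hoeffding's inequality, $\sum u_i^2\xi_i=O_*(\Lambda)$.

For each $z$, $np_{1,1}(z)=\sum u_i\nu_h'(z-e_i)$ is a linear form in $\mathbf u$. Minkowski's integral inequality and (8) therefore give $Q=O_*(d)$, where

$$d=\int\kappa(z)\,dz,\qquad \kappa(z)=\frac{\sum\nu_h'(z-e_i)^2}{\sum\nu_h(z-e_i)}. \tag{17}$$

Lemma 3 shows that $d\le C\Lambda$. Hence $S_a=-I\|\mathbf u\|^2+O_*(\Lambda)$.

The first term of $S_{aa}$ is $O_*(n\Delta^{1/2})$ by (10) and the Cauchy–Schwarz inequality. By the same inequality and (18) below, the other two are at most $C(nQ)^{1/2}(n^{-1}\sum u_i^4)^{1/2}$ in absolute value. So $S_{aa}=O_*(n^{1/2}\Lambda)$, and (16) becomes

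$$S(L,\hat v)=I\{\mathbf u'\boldsymbol\Psi-L\|\mathbf u\|^2\}+O_*(\Lambda n^{-1/2}).$$

This is $O_*(n^{1/2})$. By (15), replacing $I(L,\hat v)$ by $I$ in (14) makes a change of $O_*(n^{-1/2})$, and (11) follows.

For Theorem 2, write $\hat\Delta=\Delta(\hat F)$ and $\hat\chi=\chi(\hat\Delta)$. By convexity of the square,

$$\tau^4m^2\{R(\beta^*)-R(\hat\beta)\}\le E(\hat\chi X;\mathcal E)+Cn^3e^{-n/C}.$$

Let $\Theta=n|\hat\Delta-\Delta|$ on $\mathcal E$ and $\Theta=0$ elsewhere. We have

$$\hat\Delta=1+h^2-\{\hat s^2I(L,\hat v)\}^{-1},\qquad \Delta=1+h^2-I^{-1}.$$

Since now $|u_i|\le K$, (15) gives $\Theta\le Cn^{-1}\{(\mathbf u'\mathbf e)^2+(\mathbf u'\mathbf c)^2\}$. It follows from (8) that $E\exp(\Theta/C)\le2$.

Suppose first that $\Delta\le\delta/2$. On $\mathcal E$, either $\Theta>n\delta/4$ or $\hat\chi\le\exp(-n\delta^3/4)$. Hence

$$E(\hat\chi X;\mathcal E)\le4n^3\{2\exp(-n\delta/C)+\exp(-n\delta^3/4)\}.$$

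Now divide by (13). The conditions on $\delta$ make $\exp(-n\delta^3/4)$ the largest of the exponentials and $Cn^2\le\exp(n\delta^3/20)$. This gives (7).

Suppose next that $\Delta>\delta/2$. As $\log\chi$ is Lipschitz with constant $n\delta^2$, on $\mathcal E$ we have

$$|\hat\chi/\chi(\Delta)-1|\le\exp(\delta^2\Theta)-1.$$

The right-hand side has $L_2$ norm at most $C\delta^2$. Using $X=O_*(n)$, (12) and $\Lambda\le2n\delta^{3/2}$, we obtain

$$E(\hat\chi X;\mathcal E)\le\chi(\Delta)\{-\tau^2n\Delta+Cn\delta^{3/2}\}.$$

After division by (13) this is at most $\chi(\Delta)(-\Delta+C\delta^{3/2})\le\chi(\Delta)(-\Delta+\delta/2)$. The last expression is negative, and $\chi(\Delta)=1$ when $\Delta\ge\delta$, so it is at most $-(\Delta-\delta)^+$. The term from $\mathcal E^c$ is absorbed as before, and Theorem 2 is proved.

For Theorem 3(i), let $h_n\to0$ so slowly that $C^2\lambda_n\le\min(a_n,n^{1/2})$ for large $n$. For (ii), take

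$$\delta_n=\{(a_n+\lambda_n+\log n)/n\}^{1/4},\qquad h_n=1/\log(1/\delta_n).$$

Then $C\delta_n\to0$, so for large $n$ the conditions of Theorem 2 hold and $n\delta_n^3/5\ge a_n$. The stated inequalities follow from (5) and (7).

With the scale restored, (13) reads $R(\hat\beta)=ns^2(1+\theta)/(\tau^2m^2)$, and $\theta\to0$ uniformly. For either estimate, therefore,

$$n\tau^2R\le s^2(1-\Delta)+o(1)s^2,$$

uniformly in $\mathbf g$ and $\boldsymbol\varepsilon$. Moreover

$$s^2(1-\Delta)\le\min\{s^2,\ 1/I(F_n*\nu_{h_ns})\}.$$

For iid errors, $E\|\mathbf e-\boldsymbol\varepsilon\|^2=\|B\mathbf g\|^2+(n-m)\sigma^2=o(n)$. Thus $s^2\to\sigma^2$ in $L_1$, and $F_n*\nu_{h_ns}\to F$ weakly in probability. Fisher information is weakly lower semicontinuous [Huber (1981), Section 4.4], and $s^2$ is uniformly integrable. Hence $\limsup E\{s^2(1-\Delta)\}\le1/I(F)$, which proves adaptivity.

For (iii), note that under normal errors and given $\mathbf x$, $L$ has mean zero and is independent of $\hat{\boldsymbol\varepsilon}$. So

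$$E\{(\check\beta-\hat\beta)^2;\|\mathbf u\|\ge1\}=\bar R(\check\beta)-\bar R(\hat\beta)\le e^{-cn}.$$

The event $A_n=\{|\check\beta-\hat\beta|>1/n,\ \|\mathbf u\|\ge1\}$ thus has probability at most $n^2e^{-cn}$ under normal errors. Choose $c'<c$ larger than the divergence of $F$. By the law of large numbers, the likelihood ratio of the errors is below $e^{c'n}$ with $F$-probability tending to one. Hence

$$P_F(A_n)\le n^2e^{-(c-c')n}+o(1)\to0.$$

Since $|u_i|\le K$ and $\|\mathbf u\|^2/n\to\tau^2$ in probability, Lindeberg's theorem gives $n^{1/2}L\to N(0,\sigma^2/\tau^2)$ under $F$. The same limit then holds for $n^{1/2}(\check\beta-\beta)$, and Fatou's lemma gives the bound. There are nonnormal $F$ of arbitrarily small divergence, and for these $\sigma^2>1/I(F)$, so $\check\beta$ is not adaptive.

It remains to prove the three lemmas and the Proposition. Let $Z$ be standard normal and independent of the other variables. Let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $E\,\mathrm{He}_j(Z)^2=j!$.

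LEMMA 1. *Let $\varepsilon$ have distribution $G$, with mean zero and variance $\sigma^2\in(0,\infty)$. Put $I=I(G*\nu_\gamma)$, $D=D(G,\gamma)$, $\psi=\psi_{G,\gamma}$ and $\rho(x)=\psi(x)/I-x$. Then*

$$E\psi'(\varepsilon)=I,\qquad E\{\psi(\varepsilon)/I\}^2\le D\le\sigma^2,$$

$$\gamma^{2j}E\rho^{(j)}(\varepsilon)^2\le j!\,(\sigma^2-D),\qquad j=0,1,2.$$

*If $D=\sigma^2$, then $G$ is normal.*

PROOF. Let $Y=\varepsilon+\gamma Z$ and $\varphi=\varphi_{G,\gamma}$. Then $\varphi(Y)=\gamma^{-1}E(Z|Y)$, so $EY\varphi(Y)=1$ and $EZ\varphi(Y)=\gamma I$. The second identity gives $E\psi'(\varepsilon)=I$. For $W=\varphi(Y)/I-Y$, the two identities give

$$EW^2=\sigma^2-D,\qquad E\varepsilon W=D-\sigma^2.$$

Differentiating the normal kernel shows that $\gamma^j\rho^{(j)}(\varepsilon)=E\{W\,\mathrm{He}_j(Z)|\varepsilon\}$, and the bounds on $\rho^{(j)}$ follow from the Cauchy–Schwarz inequality. Next,

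$$E\{\varepsilon+\rho(\varepsilon)\}^2=\sigma^2+2(D-\sigma^2)+E\rho(\varepsilon)^2\le D.$$

If $D=\sigma^2$, then $W=0$ and $\varphi$ is linear. Thus $G*\nu_\gamma$ is normal, and so is $G$. □

LEMMA 2. *For all $\mathbf e$, $\mathbf u$ and $a$, for $h^2/2\le v\le1$ and for $1\le j+l\le4$,*

$$|\partial_a^j\partial_v^lH|\le C\Big(n^{-1}\sum u_i^{2j}\Big)^{1/2}.$$

PROOF. Let $J$ be uniform on $\{1,\dots,n\}$, so that $Y=e_J-au_J+\gamma Z$ has density $p$. Then

$$(p_{j,l}/p)(Y)=(-\gamma)^{-l}E\{u_J^j\,\mathrm{He}_l(Z)|Y\}.$$

By Jensen's inequality, for fixed $q\ge1$,

$$E^{1/q}|(p_{j,l}/p)(Y)|^q\le C\,E^{1/q}|u_J|^{jq}. \tag{18}$$

The derivative in the lemma is a linear combination of $\int p_{j,j+2l}(1+\log p)$ and of expectations of products of ratios $p_{j',l'}/p$ in which the indices $j'$ sum to $j$. The first integral equals $-\int p_{j,j+2l-1}p_{0,1}/p$, so it is also of the second type. Apply Hölder's inequality with exponent $2j/j'$ for each factor having $j'>0$. The reciprocals of these exponents sum to at most $1/2$. By (18), these factors together contribute at most $CE^{1/2}u_J^{2j}$, and the remaining factors have bounded moments. □

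LEMMA 3. *If $\sum e_i=0$ and $\|\mathbf e\|^2=n$, the quantity in* (17) *satisfies $d\le C\{1+(n\Delta)^{1/2}\}$.*

PROOF. Here $p=F_n*\nu_h$. Let $\omega^2=1+h^2$, $\phi=\nu_\omega$ and $\zeta=p^{1/2}-\phi^{1/2}$. We first show that

$$\int|\zeta|\le C\Delta^{1/2}. \tag{19}$$

Since $p$ has mean zero and variance $\omega^2$,

$$I_0\equiv\int(p'/p+z/\omega^2)^2p=I-\omega^{-2}=I\Delta/\omega^2\le C\Delta.$$

The inequality $\operatorname{Var}_\phi f\le\omega^2E_\phi(f')^2$ [Chernoff (1981)], applied to $f=(p/\phi)^{1/2}$, gives $1-(\int(p\phi)^{1/2})^2\le\omega^2I_0/4$. Hence $\int\zeta^2\le\omega^2I_0/2$. Also

$$\zeta'+z\zeta/(2\omega^2)=\tfrac12p^{1/2}(p'/p+z/\omega^2).$$

Squaring and integrating by parts gives

$$\int(\zeta')^2+\frac1{4\omega^4}\int z^2\zeta^2=\frac{I_0}4+\frac1{2\omega^2}\int\zeta^2\le\frac{I_0}2.$$

Thus $\int(1+z^2)\zeta^2\le C\Delta$, and (19) follows from the Cauchy–Schwarz inequality.

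Now $\nu_h'(z)^2/\nu_h(z)\le C\nu_h(z)^{1/2}\le C$ and $\nu_h'(z)^2\le C\nu_h(z\pm h)$ for all $z$. With $z^+=z+h\operatorname{sgn}z$, it follows that

$$\kappa(z)\le C,\qquad \kappa(z)\le C\{np(z)\}^{1/2},\qquad \kappa(z)\le C\{p(z^+)/p(z)\}^{1/2}.$$

For the last bound we have used $\kappa\le C\kappa^{1/2}$. The line is now split into three parts.

Where $n\phi<1$, the second bound gives $\kappa\le C(n\phi)^{1/2}+Cn^{1/2}|\zeta|$. This set has the form $\{|z|>z_0\}$ or is the whole line, in which case put $z_0=0$. On it $n\phi(z)\le\exp\{-(|z|-z_0)^2/4\}$, so the integral of $(n\phi)^{1/2}$ over it is bounded.

Where $n\phi\ge1$ and $|\zeta|\ge\phi^{1/2}/2$, the first bound gives $\kappa\le Cn^{1/2}|\zeta|$.

Elsewhere $p\ge\phi/4$ and $\phi^{-1/2}\le n^{1/2}$, so the third bound gives

$$\kappa(z)\le C\{\phi(z^+)/\phi(z)\}^{1/2}+Cn^{1/2}|\zeta(z^+)|\le Ce^{-h|z|/4}+Cn^{1/2}|\zeta(z^+)|.$$

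Integrate these three estimates and apply (19). □

PROOF OF THE PROPOSITION. Suppose there is no such $F$, and put $v=\gamma^2$. Let $\alpha$ be smooth, compactly supported and orthogonal to $1,x,x^2$ in $L_2(\nu_1)$. For small $\eta$, let $F$ have density $\nu_1(1+\eta\alpha)$. Define

$$T_1f(y)=Ef\big(y/(1+v)+\{v/(1+v)\}^{1/2}Z\big),\qquad Tf(x)=E\,T_1f(x+U).$$

Then $F*\nu_\gamma=\nu_{(1+v)^{1/2}}(1+\eta T_1\alpha)$, and so

$$(1+v)\psi(x)=x+EU-\eta\vartheta(x),\qquad \vartheta(x)=E\Big\{\frac{T_1\alpha'}{1+\eta T_1\alpha}(x+U)\Big\}.$$

Integration by parts gives $E_F\vartheta'=E_F(x\vartheta)-\eta\int\vartheta\alpha'\nu_1$. Hence

$$(1+v)^2\{\operatorname{Var}_F\psi-(E_F\psi')^2\}=\eta^2\Big\{\operatorname{Var}_F\vartheta-(E_F\vartheta')^2-2\int\vartheta\alpha'\nu_1\Big\}.$$

As $\eta\to0$, $\vartheta\to T\alpha'$ boundedly, and the limit of $\operatorname{Var}_F\vartheta-(E_F\vartheta')^2$ is nonnegative by the Cauchy–Schwarz inequality. Therefore $\int\alpha'(T\alpha')\nu_1\ge0$.

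This inequality extends to polynomials $\alpha$ orthogonal to $1,x,x^2$. To see this, multiply by smooth cutoffs and restore the three constraints with small multiples of three fixed test functions. Dominated convergence then applies, because $U$ has all moments. Thus $\int f(Tf)\nu_1\ge0$ on the span of the $\mathrm{He}_j$, $j\ge2$.

The generating function of the Hermite polynomials gives

$$T\,\mathrm{He}_j=(1+v)^{-j}\sum_{l=0}^jc_l\frac{j!}{(j-l)!}\mathrm{He}_{j-l},\qquad c_l=\frac{\gamma^lE\,\mathrm{He}_l(U/\gamma)}{l!}.$$

For $l\ge1$ and $j\ge l+2$, nonnegativity on the span of $\mathrm{He}_j$ and $\mathrm{He}_{j-l}$ requires

$$c_l^2\,j!/(j-l)!\le4(1+v)^l.$$

Letting $j\to\infty$ shows that $c_l=0$ for every $l\ge1$. So $U$ has the moments of $N(0,\gamma^2)$, and these determine its distribution. □
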